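\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\def\E{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The \texttt{Med-dit} bound via a first moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{Med-dit} algorithm of Bagaria, Kamath, Ntranos, Zhang and Tse finds the medoid of $n$ points by sampling distances adaptively. We give a short proof of their bound on the number of distance evaluations, with its constant $24$ and its cap $2n$. The proof uses only the Chernoff bound, a union bound and Markov's inequality. For symmetric distances we obtain the bound exactly as printed. For general distances each summand must be at least $1$, to pay for the first sample, and we show that this correction is necessary. We also show that the usual method of bounding each point's cost by its own summand cannot prove the theorem.
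\end{abstract}

\section{INTRODUCTION}

The medoid of a dataset is the member whose average distance to the other members is least. It serves as a cluster center when the center has to be an actual data point, and finding it by brute force takes quadratically many distance evaluations.

Bagaria et al.\ \cite{meddit} treat each point as the arm of a bandit. Their main theorem says that, with probability $1-o(1)$, \texttt{Med-dit} finds the medoid using at most $\sum_i B_i$ evaluations, where
\begin{equation}\label{eq:budget}
B_i \triangleq \frac{24\sigma^2}{\Delta_i^2}\log n\ \wedge\ 2n .
\end{equation}
Here $\Delta_i$ is the gap between the average distance of point $i$ and that of the medoid, and $\sigma$ is a sub-Gaussian parameter. We call $B_i$ the \emph{budget} of point $i$.

Their proof follows the three-event analysis of the Upper Confidence Bound (UCB) algorithm \cite{auer}: a point is no longer picked once its confidence interval is narrower than its gap. The same plan is used for nearest neighbors in \cite{bmo}, with budgets rounded up. Krishnamurthy \cite{krish} reduces this kind of analysis to a concentration condition and two deterministic lemmas. \texttt{Correlated Sequential Halving} \cite{corrsh} and \texttt{BanditPAM} \cite{pam} are later medoid algorithms with different guarantees.

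This point-by-point argument is short, but it does not prove the stated bound. \texttt{Med-dit} may finish with a point by computing its average exactly, which doubles that point's cost. The argument therefore yields $48$ in place of $24$. The loss is inherent in the method: on some inputs, with probability tending to one, a point exceeds its budget (Example~\ref{ex:over}). The analysis of \texttt{lil'UCB} \cite[Lemma~2]{lil} does allow individual arms to overspend, and it bounds the sum of their excesses. It needs a finite law of the iterated logarithm and concentration for independent sub-exponential variables, and its constants are larger.

In this paper we prove the bound with the constant $24$ in under a page. There is no three-event decomposition, no rounding to account for, and no separate analysis of exactly evaluated points. We need neither a maximal inequality nor independence between points. We know of no earlier complete proof of the stated bound.

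The main idea is to charge every update two evaluations, which covers the first sample and the exact evaluation at once. A single inequality then shows that a point typically spends at most about three quarters of its uncapped budget. By Markov's inequality, the remaining quarters together pay for all the excess. Two ingredients are borrowed. Testing an arm at one deterministic sample size is a standard device, found in \cite{ams} and \cite[proof of Theorem~7.1]{book}. Summing excesses over arms comes from \cite{lil}. The union bound for correctness is the one in \cite{meddit}.

Section~\ref{sec:prob} sets up the model. Section~\ref{sec:alg} gives the algorithm, the theorem and its complete proof. Section~\ref{sec:ex} explains why the correction and the averaging are needed. Neither that section nor the appendices are used in the proof.

\section{PROBLEM FORMULATION}\label{sec:prob}

Let $x_1,\dots,x_n$, with $n\ge2$, have distances $d_{i,j}\ge0$. These may be asymmetric and may violate the triangle inequality. We write $\wedge$ for minimum, $\vee$ for maximum, and $\log$ for the natural logarithm.

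\begin{definition}[Medoid and gaps]
Put
\[
\mu_i\triangleq\frac1{n-1}\sum_{j\ne i}d_{i,j},\qquad
\mu^*\triangleq\min_i\mu_i,\qquad
\Delta_i\triangleq\mu_i-\mu^*.
\]
A medoid is a point with $\Delta_i=0$. Its budget is $B_i=2n$.
\end{definition}

\subsection{The Sampling Model}

A sample of point $i$ is a distance $D=d_{i,J}$, with $J$ uniform among the indices other than $i$. Samples are drawn with replacement. We assume that they are $\sigma$-sub-Gaussian for a known $\sigma>0$, meaning that $\E e^{\lambda(D-\mu_i)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

Draw an infinite sequence of samples for each point in advance, and let the algorithm read them in order. Let $\hat\mu_{i,k}$ be the mean of the first $k$ samples of point $i$, whether or not they are ever read.

\subsection{The Confidence Intervals}

For $s\ge0$, each tail of $\hat\mu_{i,k}-\mu_i$ beyond $s$ has probability at most $e^{k(\lambda^2\sigma^2/2-\lambda s)}$ for all $\lambda\ge0$. Taking $\lambda=s/\sigma^2$ gives the Chernoff bound
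\begin{equation}\label{eq:chernoff}
P\big(|\hat\mu_{i,k}-\mu_i|>s\big)\le 2e^{-ks^2/(2\sigma^2)}.
\end{equation}
This is the only property of the samples that we use.\footnote{It is equivalent to the confidence statement (1) of \cite{meddit}, on which their algorithm rests. A footnote there writes the sub-Gaussian condition without centering, as $P(D>t)\le2e^{-t^2/\sigma^2}$. If that is also imposed literally, then $\Delta_i\le\mu_i\le\sqrt\pi\,\sigma$. Every $B_i$ then exceeds $1$, and Theorem~\ref{thm:main} gives the printed bound with no correction.} The interval of point $i$ after $k$ samples is
\[
[\hat\mu_{i,k}-C_k,\ \hat\mu_{i,k}+C_k],\qquad
C_k\triangleq\sqrt{\frac{2\sigma^2\log(2/\delta)}{k}}.
\]

\section{ALGORITHM}\label{sec:alg}

Algorithm~\ref{alg:meddit} restates \texttt{Med-dit}. The branch marked ``tie'' is absent from the pseudocode of \cite{meddit}, but the last paragraph of their proof describes this behavior. It can be reached only when two left endpoints coincide, since otherwise the preceding stopping test would have succeeded. Without it, a tie could make the loop run forever.

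\begin{algorithm}[ht]
\caption{\texttt{Med-dit} \cite{meddit}}\label{alg:meddit}
\begin{algorithmic}[1]
\STATE Read one sample of every point and form its interval.
\WHILE{\TRUE}
\STATE Pick any point $i$ whose interval has the smallest left endpoint.
\IF{$i$ has fewer than $n-1$ samples}
\STATE Read its next sample and recompute its interval. \hfill(update)
\ELSIF{$\mu_i$ has not been computed}
\STATE Compute $\mu_i$ with $n-1$ further evaluations, and set the interval to $\{\mu_i\}$. \hfill(update)
\ELSE
\RETURN $x_i$. \hfill(tie)
\ENDIF
\IF{the interval of some $x_j$ lies strictly to the left of all the others}
\RETURN $x_j$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\delta=2/n^3$. With probability at least $1-\frac2n-\frac4{\log n}=1-o(1)$, Algorithm~\ref{alg:meddit} returns a medoid and its number $M$ of distance evaluations satisfies
\begin{equation}\label{eq:main}
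M\le\sum_{i=1}^n(1\vee B_i).
\end{equation}
If the distances are symmetric, then every $B_i\ge2$, so that \eqref{eq:main} reads
\begin{equation}\label{eq:printed}
M\le\sum_{i=1}^n\left(\frac{24\sigma^2}{\Delta_i^2}\log n\wedge2n\right).
\end{equation}
\end{theorem}

Inequality \eqref{eq:printed} is the bound of \cite[Theorem~1]{meddit}. For asymmetric distances it also follows from \eqref{eq:main} whenever all $\Delta_i^2\le24\sigma^2\log n$. This includes the regime where the nonzero gaps are $\Theta(\sigma)$, in which a unique medoid is found with $O(n\log n)$ evaluations. On every input, \eqref{eq:main} gives \eqref{eq:printed} for the $M-n$ evaluations that follow initialization.

\begin{remark}
For arbitrary distances, \eqref{eq:printed} itself is false (Example~\ref{ex:floor}). The term $4/\log n$ can be replaced by $3n^{-1/4}$, but not by $O(1/n)$ (Appendix~\ref{app:rate}).
\end{remark}

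\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K_i$ be the number of updates of point $i$, and let $N_i$ be the number of evaluations spent on it. Its $k$-th update starts from exactly $k$ samples, and $K_i\le n-1$, so the algorithm halts. We have $N_i=K_i+1$ if $K_i<n-1$, and $N_i=2K_i$ if $K_i=n-1$. Hence
\begin{equation}\label{eq:cost}
N_i\le1\vee2K_i<2n .
\end{equation}

Rescale the distances so that $\sigma^2\log n=1$. Then $C_k=\sqrt{6/k}$. For $Z_{i,k}\triangleq\sqrt k\,(\mu_i-\hat\mu_{i,k})$, the bound \eqref{eq:chernoff} becomes
\begin{equation}\label{eq:tail}
P(Z_{i,k}^2>t)\le2n^{-t/2}\qquad(t\ge0).
\end{equation}
In particular $Z_{i,1}^2\le3$ always, because each possible value of one sample has probability at least $\frac1{n-1}>2n^{-3/2}$.

\medskip\noindent\textbf{Correctness.}
Let $G$ be the event that $Z_{i,k}^2\le6$ for all $i$ and all $k<n$. By \eqref{eq:tail} and a union bound, $P(G)\ge1-2/n$. On $G$ every interval contains its $\mu_i$, so the smallest left endpoint is always at most $\mu^*$. Both return statements therefore give a medoid.

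\medskip\noindent\textbf{Cost of one point.}
On $G$, the $k$-th update of $i$ requires $\hat\mu_{i,k}-\sqrt{6/k}\le\mu^*$, that is, $\Delta_i\sqrt k\le\sqrt6+Z_{i,k}$. Squaring and using $2\sqrt6\,z\le3+2z^2$, we get
\begin{equation}\label{eq:key}
\Delta_i^2k\le9+3Z_{i,k}^2\qquad\text{for all }1\le k\le K_i .
\end{equation}
For $\Delta_i>0$, define the \emph{excess} $W_i$ on $G$ as the least $w\ge0$ with $\Delta_i^2K_i\le9+3w$, and put $W_i=0$ off $G$. Given $t\ge0$, let $k$ be the least integer with $\Delta_i^2k>9+3t$. This $k$ is not random. If $W_i>t$, then $k\le K_i$, and \eqref{eq:key} gives $Z_{i,k}^2>t$. Thus
\begin{equation}\label{eq:excess}
P(W_i>t)\le2n^{-t/2},\qquad\text{and so}\qquad
\E W_i\le\int_0^\infty2n^{-t/2}\,dt=\frac4{\log n}.
\end{equation}

\medskip\noindent\textbf{Total cost.}
Work on $G$. A point with $B_i=2n$ is within budget by \eqref{eq:cost}. A point with $\Delta_i^2>18$ violates the inequality in \eqref{eq:key} at $k=1$, so it is never updated and $N_i=1$. The other points form a deterministic set $I$, and for them \eqref{eq:cost} gives
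\[
N_i\le\frac{18+6W_i}{\Delta_i^2}=\frac34B_i+\frac14B_iW_i .
\]
By \eqref{eq:excess} and Markov's inequality, the event $\sum_{I}B_iW_i>\sum_{I}B_i$ has probability at most $4/\log n$. Outside it, $\sum_IN_i\le\sum_IB_i$, which proves \eqref{eq:main}.

Finally, let the distances be symmetric and let $x_{i^*}$ be a medoid. For $i\ne i^*$, the one-sample bound gives $\Delta_i=(\mu_i-d_{i,i^*})+(d_{i^*,i}-\mu^*)\le2\sqrt3$, so $B_i\ge2$.
\end{proof}

\section{TWO HARD INSTANCES}\label{sec:ex}

Both instances use asymmetric distances, which \cite{meddit} explicitly allows. We keep the scaling $\sigma^2\log n=1$.

\subsection{The First Sample Must Be Counted}

\begin{example}\label{ex:floor}
For $j\ne i$ let $d_{i,j}=a_i$, where $a_1=1$, $a_2=1+\sqrt6+n^{-1/2}$, and $a_i=1+n$ for $i\ge3$. For $n\ge11$, the bound \eqref{eq:printed} fails on every run.
\end{example}

The samples of each point are constant, hence $\sigma$-sub-Gaussian. Only point $1$ is ever picked, since its left endpoint is at most $1$ and all the others exceed $1$. Its right endpoint $1+\sqrt{6/k}$ stays above the left endpoint $1+n^{-1/2}$ of point $2$ for all $k<n$. So $\mu_1$ is computed exactly, and $M=2(n-1)+(n-1)=3n-3$. On the other hand,
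\[
\sum_iB_i\le2n+4+\frac{24(n-2)}{n^2}\le2n+7 .
\]

\subsection{Individual Points Exceed Their Budgets}

\begin{example}\label{ex:over}
Let $m=n-1$ be even and put $\Delta=3.6/\sqrt m$. All distances from $x_1$ equal $1$. For $i\ge2$, half of the distances from $x_i$ equal $1+\Delta+\sigma$ and half equal $1+\Delta-\sigma$. Then $B_i<1.86m$ for $i\ge2$, yet with probability $1-o(1)$ one of these points has $N_i=2m$.
\end{example}

The samples are $\sigma$-sub-Gaussian because $\cosh u\le e^{u^2/2}$. For $i\ge2$, let $A_i$ be the event that $\hat\mu_{i,k}-\sqrt{6/k}<1$ for all $k\le m$. Appendix~\ref{app:over} shows that $P(A_i)\ge n^{-0.9}$ for large $n$. These $m$ events are independent, so one of them occurs with probability $1-o(1)$. On $G$ the algorithm returns $x_1$, and it can do so only when every other left endpoint is at least $1$. On $G\cap A_i$ it must therefore compute $\mu_i$ exactly, and $N_i=2m$.

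Thus the inequalities $N_i\le B_i$, which are summed in the proof in \cite{meddit}, need not hold simultaneously, even with the budgets rounded up. A proof of the theorem has to let some points pay for others.

\appendix
\begin{center}\textbf{\large Appendices}\end{center}

\section{The Probability Estimate in Example~\ref{ex:over}}\label{app:over}

We use a standard change of measure. Let $P$ be the law of the first $m$ samples of point $i$. Under $Q$, let these samples be independent and take the lower value with probability $(1+\eta)/2$, where $\eta=1.3/(\sigma\sqrt m)=o(1)$. Their mean under $Q$ is $\nu=1+2.3/\sqrt m$. Put $S_k=k(\hat\mu_{i,k}-\nu)$. If $A_i$ fails, then for some $k\le m$,
\[
S_k\ge\sqrt{6k}-2.3k/\sqrt m\ge0.1\sqrt k .
\]

Hoeffding's maximal inequality \cite{hoeffding} applies to sums of independent centered variables that each lie in an interval of length $2\sigma$. It gives $Q(\max_{k\le r}S_k\ge s)\le e^{-s^2/(2r\sigma^2)}$. Taking $r=2^{j+1}$ and $s=0.1\cdot2^{j/2}$ for each block $2^j\le k<2^{j+1}$, we obtain
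\[
Q(A_i)\ge1-(1+\log_2n)\,n^{-1/400}=1-o(1).
\]
The data processing inequality for relative entropy, applied to the indicator of $A_i$, now gives
\[
Q(A_i)\log\frac1{P(A_i)}-\log2\ \le\ \mathrm{KL}(Q\,\|\,P)
=m\Big(\frac{\eta^2}2+O(\eta^4)\Big)=(0.845+o(1))\log n .
\]
Hence $P(A_i)\ge n^{-0.9}$ for large $n$.

\section{On the Failure Probability}\label{app:rate}

The theorem of \cite{meddit} asks only for failure probability $o(1)$, but \eqref{eq:excess} also gives a polynomial rate. Integrating the tail bound,
\[
\E\,n^{W_i/4}\le1+\int_0^\infty\frac{\log n}4\,n^{t/4}\cdot2n^{-t/2}\,dt=3 .
\]
For nonempty $I$, let $\overline W=\sum_IB_iW_i\big/\sum_IB_i$. By convexity $\E\,n^{\overline W/4}\le3$, so $P(\overline W>1)\le3n^{-1/4}$. Theorem~\ref{thm:main} therefore holds with probability at least $1-2/n-3n^{-1/4}$.

The rate $O(1/n)$ holds for correctness, but it cannot hold for the cost bound. In Example~\ref{ex:floor}, take $n$ odd and replace the distances from $x_3$ by those of Example~\ref{ex:over}. The event $G\cap A_3$ has probability at least $n^{-0.9}-2/n$ for large $n$. On it, the arguments of Section~\ref{sec:ex} show that both $\mu_1$ and $\mu_3$ are computed exactly, so $M\ge4m+n-2$. For large $n$ this exceeds the right side of \eqref{eq:main}, which is at most $3.86m+n+3$.

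\end{document}
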